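# The Sample Complexity of Agnostic Reinforcement Learning with Overlapping Aggregations in Deterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in a deterministic system whose optimal action values are close to a sum of $m$ state aggregations. Let $K$ be the dimension of the feature space, $M$ the number of cells in the common refinement of the aggregations, $A$ the number of actions and $H$ the horizon. Results of Wen and Van Roy bound the number of suboptimal episodes by $KAH$ when the features are exact, and by $MAH$ when they are approximate. We show that, for every fixed $m$, every choice of the $m$ aggregations and every $A\ge m$, the minimax number in the approximate case is $(M+KA)H$ up to logarithmic factors. This holds when the horizon is at least polylogarithmic and the loss may exceed the approximation error by a sufficiently large polynomial factor. With two aggregations and two actions, a very small approximation error can therefore raise the sample complexity from linear to nearly quadratic in $K$. The result also determines the sample complexity of axis-parallel tile coding in fixed dimension, with any number of tilings.

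## 1. Introduction

Wen and Van Roy [16] prove two guarantees for their algorithm, optimistic constraint propagation (OCP). If the hypothesis class contains the optimal value function $Q^*$, the number of suboptimal episodes is at most the eluder dimension of the class. If the class only approximates $Q^*$ to within $\rho$, the same number bounds the episodes that lose more than $2\rho H(H+1)$, provided the class is spanned by indicators of *disjoint* sets. They leave other agnostic cases open. Dong, Van Roy and Zhou [3] later gave a guarantee for state aggregation in stochastic systems.

The smallest step beyond one aggregation is a sum of two. Such sums are common in practice, and include tile coding [1, 12] and factored value functions [9]. They are attractive because they resolve many more cells than they have parameters. One can always aggregate by these cells and apply OCP, but this gives up the saving. We ask whether any algorithm can keep it.

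Several results address agnostic learning with general linear features. Du, Lee, Mahajan and Wang [7] obtain a sample complexity nearly linear in the dimension when $\rho$ is small relative to the gap between the best and second-best actions. Du, Kakade, Wang and Yang [6] prove an exponential lower bound when $\rho$ is of order $\sqrt{H/d}$ in dimension $d$; see also [11, 13]. Closest to our work are the exponential lower bounds of Weisz, Amortila and Szepesvári [14] and of Weisz, Szepesvári and György [15]. These concern exact features and random rewards, and hide the remaining information in final rewards of exponentially small mean. The first uses exponentially many actions. The second gives $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with polynomially many.

All of these lower bounds design the features together with the system. They show that some linear classes are hard. They do not give the complexity of a class specified in advance, and they say nothing about two aggregations, for which the answer lies between $K$ and $K^2$ in any case.

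In this paper the aggregations are arbitrary and are given to us. We show that every algorithm must pay for nearly every cell of their common refinement, at nearly every period. Thus, with few actions, OCP applied to the refinement is minimax optimal up to logarithmic factors. With many actions it can be improved, and we give an upper bound that matches our lower bound.

Our construction borrows two ideas. Values that shrink geometrically over time come from [14], and a walk on a hypercube with forced moves and a hidden target comes from [15]. The values in [15] are polynomials of degree four in which all coordinates interact. Our main technical contribution is a system in which only one coordinate at a time interacts with the others. That coordinate can be copied into every aggregation at almost no cost.

## 2. Agnostic Learning with Indicator Features

We use the model of [16]. A system has a state space $\mathcal S$, actions $\{1,\dots,A\}$, periods $t=0,\dots,H-1$, a system function $F_t(x,a)$, a reward function $R_t(x,a)$ and a sequence of initial states. The agent observes states and rewards. The optimal values satisfy
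$$Q^*_t(x,a)=R_t(x,a)+V^*_{t+1}(F_t(x,a)),\qquad V^*_t(x)=\max_aQ^*_t(x,a),\qquad V^*_H=0 .$$
The *loss* of an episode is the value $V^*_0$ of its initial state minus the reward collected.

Let $\mathcal F$ be the span of the indicators of finitely many subsets of $\mathcal S$, and let $K=\dim\mathcal F$. Two states lie in the same *atom* if every function in $\mathcal F$ agrees on them. We write $M$ for the number of atoms and assume $M\ge2$. We say that $\mathcal F$ has *width at most $m$* if there are $m$ partitions of $\mathcal S$ such that the indicator of each of their cells lies in $\mathcal F$ and their common refinement is the partition into atoms. A sum of $m$ state aggregations has width at most $m$.

The hypothesis class has separate weights for each period and action:
$$\mathcal Q=\{Q:\ Q_t(\cdot,a)\in\mathcal F\text{ for all }t,a\}.$$
A system is *$\rho$-accurate* if $\|Q^*-Q\|_\infty\le\rho$ for some $Q\in\mathcal Q$. For $\Lambda\ge2$, define
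$$J(\Lambda)=\inf_{\text{algorithms}}\ \sup_{\rho\text{-accurate systems}}\ \mathbb E\,\big[\text{number of episodes with loss}>\Lambda\rho\big].$$
Algorithms may be randomized, have unlimited computation, and know $\mathcal Q$, $\rho$ and $\Lambda$. By scaling, $J(\Lambda)$ does not depend on $\rho>0$. Logarithms are in base two.

If $Q^*\in\mathcal Q$, OCP has at most $KAH$ suboptimal episodes [16, Theorem 1]. Aggregating by atoms gives $J(2H(H+1))\le MAH$ [16, Theorem 3].

## 3. Sample Complexity of Overlapping Aggregations

### 3.1. Classes of Bounded Width

Our main result shows that the dependence on $M$ cannot be avoided for any class of bounded width.

**Theorem 1.** *Let $\mathcal F$ have width at most $m$, and let $A\ge m\ge2$. Put $\lambda=\log(2M)$ and $H_0=5\lambda^3\lceil\log\Lambda\rceil$. If $H\ge H_0$, then*
$$J(\Lambda)\ \ge\ \max\left\{\frac{MH}{8H_0^2\,(56m\lambda^2)^m}-1,\ \ \frac{KAH}{16}\right\}.$$
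*The first bound holds even if the system function is known and the initial state is fixed.*

The tolerance $\Lambda$ enters only through its logarithm. The first bound therefore remains $MH$, up to logarithmic factors, even if the loss may exceed $\rho$ by a quasi-polynomial factor. We prove Theorem 1 in Section 4. The next result, proved in Appendix B, complements it.

**Theorem 2.** *Let $D=M+KA$. If $\Lambda\ge16HD\log(2D)$, then $J(\Lambda)\le2HD\log(2D)$.*

**Corollary 1.** *Under the hypotheses of both theorems, there is a constant $c_m>0$, depending only on $m$, such that*
$$\frac{c_m\,(M+KA)H}{\lambda^{2m+6}\log^2\Lambda}\ \le\ J(\Lambda)\ \le\ 2(M+KA)H\log(2D).$$

The hypotheses hold, for example, when $\Lambda=(DH)^3$ and $H$ is at least a constant multiple of $\lambda^3\log(DH)$. We now describe some classes to which the results apply.

- **Two aggregations.** Let $\mathcal S$ be a $q\times q$ grid, aggregate by rows and by columns, and let $A=2$. Exact features give at most $4qH$ suboptimal episodes. Approximate features require $q^2H$, up to logarithmic factors. If $\mathcal S$ is any subset of the grid, the answer is $|\mathcal S|H$ in the same sense.
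- **Factored value functions.** Let $\mathcal S$ be a product of $m$ finite sets. Let $\mathcal F$ consist of sums of tables, each depending on some of the variables, with every variable used at least once. The width is at most $m$ and $M=|\mathcal S|$. For fixed $m$, the dependence on the number of states is that of tabula rasa learning.
- **Tile coding.** Cover a box in $\mathbb R^n$ with any number of axis-parallel grids. Each half-space bounded by a grid hyperplane is a union of tiles of one grid. Hence $\mathcal F$ contains the indicators of the slabs between consecutive parallel hyperplanes, and the width is at most $n$. With $\tau$ evenly shifted grids of mesh $1/q$ on the unit cube, $K\le\tau(q+1)^n$ while $M=(\tau q)^n$.

### 3.2. Affine Functions of Many Bits

The overhead in Theorem 1 grows with $m$. For the simplest class of large width, we can remove it by using more actions.

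**Theorem 3.** *Let $\mathcal S=\{0,1\}^n$ with $n\ge6$, and let $\mathcal F$ be the affine functions of the $n$ bits. If $A\ge4n^2$ and $H\ge4n^3\lceil\log\Lambda\rceil$, then*
$$J(\Lambda)\ \ge\ \frac{2^n}{64\,n^4\lceil\log\Lambda\rceil}-1 .$$

That is, although $K=n+1$, the sample complexity is nearly the number of states.

## 4. Constructive Proofs of the Lower Bounds

We first build a hard system on a hypercube. We then place copies of it inside the given aggregations.

### 4.1. A System with Additive Values

Fix $N\ge2$ and split $\{1,\dots,N\}$ into blocks $I_1,\dots,I_m$, some possibly empty. Put $I_0=\varnothing$. Let $Z$ be the set of triples $z=(y,s,k)$ with $y\in\{0,1\}^N$, $s\in\{0,1\}$ and $k\in\{0,\dots,m\}$. A function on $Z$ is *additive with pivot $b$* if it has the form
$$\sum_{l=1}^m g_l\big(y_{I_l};\,y_b,s,k\big).$$

**Lemma 1.** *Let $A\ge m\ge2$, let $G\ge1$ be an integer, and put $\rho=4N^22^{-G}$. There are a horizon $L\le4GN^3$, a system function on $Z$, an initial state $z_0$, pivots $b(0),\dots,b(L-1)$, and reward functions $R^\theta$ for $\theta\in\{0,1\}^N\cup\{\varnothing\}$, with the following properties.*

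*(a) For all $\theta$, $t$ and $a$, the function $Q^{*,\theta}_t(\cdot,a)$ is within $\rho$ of a function that is additive with pivot $b(t)$.*

*(b) For each $(z,a,t)$, at most two $\theta\in\{0,1\}^N$ have $R^\theta_t(z,a)\ne R^\varnothing_t(z,a)$.*

*(c) For each $\theta\in\{0,1\}^N$, we have $V^{*,\theta}_0(z_0)-V^{*,\varnothing}_0(z_0)\ge3N^3-N^2>2^G\rho$.*

The idea is as follows. Flipping a bit of $y$ has a price, so the cost of reaching a hidden target $\theta$ is a weighted Hamming distance, which is additive. We want the prices to decay until this distance is negligible. To keep an optimal agent from simply waiting for lower prices, we force it to flip bits and refund it at the target. Only the price of the pivot falls at any one time. The refund is smaller when the pivot is wrong, by exactly enough to cancel the benefit of waiting.

**Proof of Lemma 1.** We define transitions $F_t$ and costs $c_t\ge0$ for $0\le t<L$, neither depending on $\theta$. For each $\theta\in\{0,1\}^N$ we also define potentials $C_t(z)$ for $0\le t\le L$. The *excess* of action $a$ at $z$ is
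$$c_t(z,a)+C_{t+1}(F_t(z,a))-C_t(z).$$
Let $\Delta_t(z)$ be the smallest excess at $z$, and put $\Delta_L=0$. When fewer than $A$ choices are listed below, the remaining actions repeat the first choice. Components of the state that are not mentioned stay unchanged. We take $z_0=(0,0,0)$ and write $e=y\oplus\theta$.

*Prices.* Time is divided into stages $p=0,\dots,GN-1$. Stage $p$ has pivot $b_p=1+(p\bmod N)$ and unit $\eta_p=2^{-\lfloor p/N\rfloor}$. Put $\eta_{-1}=1$ and
$$w^0_i=4N,\qquad w^{p+1}_i=w^p_i+\eta_p-3N\eta_p\mathbf 1[i=b_p].$$
If $r=p\bmod N$, then $w^p_i=(N+r)\eta_p$ for $i\le r$, and $w_i^p=(4N+r)\eta_p$ for $i>r$. In particular, the prices halve every $N$ stages. The potential at the start of stage $p$ will be
$$\Phi_p=\sum_i(w^p_i-\eta_{p-1}s)\,e_i ,$$
and we set $C_L=\Phi_{GN}$.

Fix a stage and abbreviate $b=b_p$, $\eta=\eta_p$ and $w=w^p$. Define
$$\alpha_i=w_i-\eta_{p-1}s,\qquad \beta_b=w_b,\qquad \beta_i=w_i+\eta(1-e_b)\quad(i\ne b).$$
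Since $\eta_{p-1}\le2\eta\le N\eta\le w_i$, we have $0\le\alpha_i\le\beta_i$. The stage has three phases.

*Phase 1: optional flips.* This phase has one period for each coordinate, beginning with $b$. In the period for $i$, the agent chooses $f\in\{0,1\}$, pays $\alpha_if$, and $y_i$ becomes $y_i\oplus f$. If $U$ is the set of coordinates already treated, the potential is
$$\sum_{h\in U}\beta_he_h+\sum_{h\notin U}\alpha_he_h .$$
Because $b$ comes first, only the term with $h=i$ changes in the period for $i$. The excess is therefore
$$\alpha_if+\beta_i(e_i\oplus f)-\alpha_ie_i .$$
This is zero if $f=e_i$, and otherwise equals $\beta_i\pm\alpha_i\ge0$. Hence $\Delta_t=0$ throughout the phase.

*Phase 2: forced flips.* This phase consists of passes $\ell=0,\dots,3N-1$. The potential at the start of pass $\ell$ is
$$\Psi_\ell(y)=\sum_h\beta_he_h-\ell\eta e_b .$$
In each pass exactly one coordinate $i\ne b$ is flipped, at cost $w_i+\eta$. If $y^i$ denotes the result, then
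$$w_i+\eta+\Psi_{\ell+1}(y^i)-\Psi_\ell(y)=w_i+\eta+\beta_i(1-2e_i)-\eta e_b=2\beta_i(1-e_i)=:d_i. \tag{1}$$

To make this choice with only $m$ actions, a pass takes $N$ periods. In the first, the *selection period*, the agent sets $k$ to any index with $I_k\setminus\{b\}\ne\varnothing$, at no cost. There is then one period for each $i\ne b$, in increasing order. In the period for $i$, let
$$T=\{h\in I_k\setminus\{b\}:\ h\ge i\}.$$
If $i\notin T$, nothing happens. If $i\in T$, the agent may flip $y_i$ at cost $w_i+\eta$, which resets $k$ to $0$. It may instead do nothing, unless $T=\{i\}$. The potential in this period is
$$\Psi_{\ell+1}(y)\quad\text{if }T=\varnothing,\qquad\qquad\Psi_\ell(y)+\min_{h\in T}d_h\quad\text{otherwise}.$$

By (1), $\Delta_t=0$ in each of these $N-1$ periods. In the selection period, $\Delta_t=\min_{i\ne b}d_i$. This is zero unless $y_i=\theta_i$ for every $i\ne b$.

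*Phase 3: releasing the pivot.* This phase is one period, with potential $\Psi_{3N}$. Put $u=w_b-3N\eta$, so that $u\ge N\eta$. The agent chooses $f\in\{0,1\}$ and pays $uf$. Then $y_b$ becomes $y_b\oplus f$ and $s$ becomes $f$. The next potential is $\Phi_{p+1}$. With $E=\sum_{h\ne b}e_h$, the excess is
$$uf+\eta(e_b-f)E+(u+\eta-\eta f)(e_b\oplus f)-ue_b .$$
It is zero if $f=e_b$. It equals $\eta(E+1)$ if $(f,e_b)=(0,1)$, and $2u-\eta E\ge0$ if $(f,e_b)=(1,0)$. Hence $\Delta_t=0$.

The total length is $L=GN(N+3N^2+1)\le4GN^3$. We let $b(t)$ be the pivot of the stage containing $t$.

*Rewards.* Define
$$R^\varnothing_t(z,a)=-c_t(z,a),\qquad R^\theta_t(z,a)=-c_t(z,a)+\Delta_{t+1}(F_t(z,a)).$$
The two differ only if the next state agrees with $\theta$ in all coordinates other than the pivot. This proves (b).

Let $Q^\theta_t(z,a)=-c_t(z,a)-C_{t+1}(F_t(z,a))$. Then $\max_aQ^\theta_t(z,a)=-C_t(z)-\Delta_t(z)$, so $Q^\theta$ satisfies the Bellman equation for $R^\theta$ at every $t<L-1$. At $t=L-1$, the difference $R^\theta-Q^\theta$ is a value of $\Phi_{GN}$, which lies in $[0,\rho]$. Backward induction gives
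$$0\le Q^{*,\theta}-Q^\theta\le\rho. \tag{2}$$

Now fix $\theta$, $t$, $a$ and $(y_b,s,k)$. Then all $\alpha_i$ and $\beta_i$ are constants. The potential and the excess are each an affine function of $y$ plus minima of the $d_h$ taken within a single block. Their sum is $-Q^\theta_t(\cdot,a)$, which is therefore additive. This proves (a) for $\theta\ne\varnothing$. The cost and the next value of $(s,k)$ depend only on $(t,s,k,a)$. Hence $Q^{*,\varnothing}$ does not depend on $y$, which proves (a) for $\theta=\varnothing$.

Finally, (2) and $\Delta_0=0$ give $V^{*,\theta}_0(z_0)\ge-\Phi_0\ge-4N^2$. The first $N$ stages force $3N^2$ flips, each costing at least $N+1$, so $V^{*,\varnothing}_0(z_0)\le-3N^2(N+1)$. This proves (c). **q.e.d.**

### 4.2. Proof of Theorem 1

We need three further lemmas. The first finds a large product structure inside arbitrary partitions. It is proved in Appendix A.

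**Lemma 2.** *Consider $m$ partitions of $\mathcal S$ whose common refinement has $M$ cells, and let $\lambda=\log(2M)$. The cells of the $l$th partition can be colored with $q_l$ colors, for $l=1,\dots,m$, so that each of the $\prod_lq_l$ color patterns occurs at some state and $\prod_lq_l\ge M/(2\lambda)^{2m}$.*

The second lets us ignore states that are never reached.

**Lemma 3.** *Suppose a system is defined on nonempty sets $X_t\subseteq\mathcal S$, with initial states in $X_0$ and transitions from $X_t$ into $X_{t+1}$. If its $Q^*$ is within $\rho$ of some $\hat Q\in\mathcal Q$ on these sets, then it extends to a $\rho$-accurate system on $\mathcal S$.*

**Proof.** For $x\notin X_t$, let every action $a$ lead to a fixed $x'\in X_{t+1}$ with reward $\hat Q_t(x,a)-V^*_{t+1}(x')$. In the last period, use the reward $\hat Q_t(x,a)$. Then $Q^*=\hat Q$ at the new states, and nothing changes at the old ones. **q.e.d.**

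The third is the usual argument for a hidden reward.

**Lemma 4.** *Suppose a finite family of $\rho$-accurate systems shares its system function and its fixed initial state with a reference system. Suppose each member has optimal value more than $\Lambda\rho$ above that of the reference. Suppose also that, along any one episode, at most a fraction $\pi$ of the members have rewards different from the reference. Then $J(\Lambda)\ge1/(2\pi)-1$.*

**Proof.** Fix the algorithm's random seed and run it on the reference system. At least a fraction $1-j\pi$ of the members produce the same history during the first $j$ episodes. For those members, the $j$th episode has loss greater than $\Lambda\rho$. Averaging over members and seeds, the expected number of such episodes is at least $\sum_{j\ge1}(1-j\pi)^+\ge1/(2\pi)-1$. **q.e.d.**

**The bound $KAH/16$.** Note that $K\ge2$, since $\mathcal F$ contains the constants and $M\ge2$. Choose states $x_1,\dots,x_K$ on which functions in $\mathcal F$ take arbitrary values. Make $x_K$ absorbing. At each other $x_i$, action $1$ stays and every other action leads to $x_K$.

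For each $i<K$, independently choose a uniformly random pair $(t,a)$ with $a\ne1$, and give it reward $2\Lambda\rho$ at $x_i$. All other rewards are zero, and the initial states cycle through $x_1,\dots,x_{K-1}$. By Lemma 3, this extends to a system with $Q^*\in\mathcal Q$. An episode tests at most one pair. The expected number of episodes that miss the reward is therefore at least
$$(K-1)\,\frac{(A-1)H-1}{2}\ \ge\ \frac{KAH}{16}.$$

**The bound in terms of $M$.** Apply Lemma 2 to the partitions that witness the width. Let $\mathcal C$ be the set of *labels*, consisting of all triples in $\{0,1\}^2\times\{0,\dots,m\}$ and two symbols, WAIT and STOP. Then $|\mathcal C|=4m+6\le7m$. Put
$$n_l=\max\big\{0,\lfloor\log(q_l/|\mathcal C|)\rfloor\big\},\qquad N=\sum_ln_l .$$
Since $2^{n_l}\ge q_l/(14m)$ and $\prod_lq_l\le M$, we have
$$2^N\ge\frac{M}{(56m\lambda^2)^m},\qquad N\le\lambda. \tag{3}$$
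If $N\le1$, the first bound of the theorem is smaller than $KAH/16$. It then follows from the construction above with the single initial state $x_1$, which gives at least $(H-1)/2$ episodes. So assume $N\ge2$. Apply Lemma 1 with $|I_l|=n_l$ and $G=\lceil\log\Lambda\rceil$. Then $L+1\le H_0$.

*Placing copies in time.* We use a waiting state, as in the tabular lower bound of [2]. Divide the horizon into $W=\lfloor H/(L+1)\rfloor\ge H/(2H_0)$ consecutive windows of length $L+1$, followed by any leftover periods.

Every episode starts at WAIT. In the first period of a window, action $1$ leads from WAIT to $z_0$ with reward $-V^{*,\varnothing}_0(z_0)$. The system of Lemma 1 then runs for $L$ periods and moves to STOP. In all other cases WAIT and STOP lead to themselves with reward zero.

The reference system uses $R^\varnothing$ in every window, so its optimal value is zero. For each window $\nu$ and each $\theta\in\{0,1\}^N$, the system $(\nu,\theta)$ uses $R^\theta$ in window $\nu$ and $R^\varnothing$ elsewhere. By Lemma 1(c), its optimal value exceeds $\Lambda\rho$. Since STOP has value zero, the optimal action values at states of $Z$ are those of Lemma 1.

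*Placing copies in $\mathcal S$.* For each $l$ with $n_l\ge1$, identify $\{0,1\}^{I_l}\times\mathcal C$ with a subset of the $q_l$ colors. In a period with pivot $b$, give the state $(y,s,k)$ the label $(y_b,s,k)$. The states WAIT and STOP are their own labels and have $y=0$.

Represent each state by an element of $\mathcal S$ whose $l$th color is $(y_{I_l},\text{label})$ for every $l$ with $n_l\ge1$. Such an element exists by Lemma 2. In each period the representation is injective, and it does not depend on $(\nu,\theta)$.

Every function of the $l$th color belongs to $\mathcal F$. In an additive function, the terms of empty blocks depend only on the label and can be absorbed into another term. Hence any additive function on $Z$, together with arbitrary values at WAIT and STOP, is the restriction of a function in $\mathcal F$. By Lemmas 1(a) and 3, each system $(\nu,\theta)$ extends to a $\rho$-accurate system on $\mathcal S$, and the extensions can share one system function.

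An episode enters at most one window. By Lemma 1(b), at most $2L$ of the $W2^N$ systems differ from the reference along it. Lemma 4 and (3) now give
$$J(\Lambda)\ \ge\ \frac{W2^N}{4L}-1\ \ge\ \frac{MH}{8H_0^2(56m\lambda^2)^m}-1 .$$
**q.e.d.**

The construction does not rely on large rewards. Since prices halve every $N$ stages, all rewards and values on the represented states are $O(N^3)$. The terms of each additive function can also be chosen $O(N^3)$, so the rewards added by Lemma 3 are $O(mN^3)$. After rescaling the rewards to $[-1,1]$, each episode counted above loses $\Omega(1/m)$.

### 4.3. Proof of Theorem 3

Apply Lemma 1 with $N=n-1-\lceil\log n\rceil\ge2$, with $N$ singleton blocks and $N$ actions, and with $G=\lceil\log\Lambda\rceil$. Encode $(y,s,k)$ in $n$ bits, writing $k$ in binary.

Instead of copying the label $(y_b,s,k)$, we let the action name it. A new action is a pair $(a,c)$, where $c$ is a possible label. There are $4N(N+1)\le4n^2$ such pairs, and any remaining actions repeat one of them. The action first overwrites the label of $z$ by $c$, which gives a state $z^c$, and pays $P$ for each bit changed. It then acts as $a$ does at $z^c$.

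Choose $P$ larger than twice every $|V^{*,\theta}_t(z)|$, including those with $\theta=\varnothing$. By backward induction, the optimal state values are unchanged. The new optimal action values are
$$Q^{*,\theta}_t(z^c,a)-P\cdot\operatorname{dist}(z,z^c),$$
where $\operatorname{dist}$ is Hamming distance. For fixed $(a,c)$, the second term is affine in the bits of $z$. The first is within $\rho$ of an affine function by Lemma 1(a). Properties (b) and (c) of Lemma 1 are preserved.

Let the system idle at $z_0$ with zero reward for the first $H-L$ periods. Lemmas 3 and 4, with $\pi=2L/2^N$, give $J(\Lambda)\ge2^N/(4L)-1$. The theorem follows because $2^N\ge2^n/(4n)$ and $L\le4Gn^3$. **q.e.d.**

## 5. Conclusion

We have determined, up to logarithmic factors, the agnostic sample complexity of every indicator class of bounded width in deterministic systems. When such a class is exact, learning costs about one episode per parameter. When it is approximate, learning also costs about one episode per atom and period. The disjointness assumption in the agnostic guarantee of Wen and Van Roy therefore cannot be relaxed, even to a sum of two aggregations.

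Some questions remain. The powers of the logarithms in Corollary 1 are surely not optimal. Our bounds do not match when there are many actions and $\Lambda$ is polynomial in $H$ alone. It would also be useful to find conditions on the system, weaker than a gap between action values, under which tile coding keeps its advantage over state aggregation.

## Appendix A. Proof of Lemma 2

Identify each cell of the refinement with the $m$-tuple of cells containing it. Arrange these $M$ tuples in a tree by their prefixes.

We first prune the tree so that all nodes at depth $l-1$ have the same number $D_l$ of children. Proceed for $l=m,m-1,\dots,1$. When we reach $l$, all surviving nodes at depth $l$ have equally many leaves below them. Group the nodes at depth $l-1$ by the integer part of the logarithm of their number of children. There are at most $\lambda$ groups. Keep the group with the most leaves, and trim each of its nodes to exactly $D_l$ children, where $D_l$ is the corresponding power of two. This retains at least a fraction $1/(2\lambda)$ of the leaves. At the end,
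$$\prod_lD_l\ge M/(2\lambda)^m .$$

Put $q_l=\max\{1,\lfloor D_l/\lambda\rfloor\}$, so that $q_l\ge D_l/(2\lambda)$. Color the cells of the $l$th partition independently and uniformly with $q_l$ colors. If $q_l>1$, the children of a given node at depth $l-1$ miss a given color with probability at most
$$e^{-D_l/q_l}\le e^{-\lambda}<1/M.$$
There are at most $D_1\cdots D_{l-1}q_l\le M$ pairs of a node and a color. So for some coloring, every node at depth $l-1$ has a child of every color. This is trivial if $q_l=1$.

Fix such a coloring for each $l$. Any color pattern can now be followed from the root to a leaf, and $\prod_lq_l\ge M/(2\lambda)^{2m}$. **q.e.d.**

## Appendix B. Proof of Theorem 2

For $Q\in\mathcal Q$, the function $V^Q_t=\max_aQ_t(\cdot,a)$ is constant on atoms. Thus both $Q$ and $V^Q$ are linear in known features. We adapt the optimistic elimination method of Jiang et al. [10], as applied to that situation by Du et al. [5]. We make no claim about its computational efficiency.

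Choose a basis of $\mathcal F$ consisting of indicators, and let $\phi(x)\in\{0,1\}^K$ be the feature vector. To a transition $(x,a,x')$, associate the vector $\psi\in\mathbb R^{KA}\times\mathbb R^M$ that has $\phi(x)$ in the $a$th block, $-1$ at the atom of $x'$, and zeros elsewhere. In the last period, omit the $-1$ and put $V^Q_H=0$. Each $Q\in\mathcal Q$ then has vectors $\omega_t(Q)$ such that
$$Q_t(x,a)-V^Q_{t+1}(x')=\langle\psi,\omega_t(Q)\rangle .$$

The algorithm keeps, for each period, a list of pairs $(\psi,r)$, where $r$ is the reward observed on the transition. Call $Q\in\mathcal Q$ *feasible* if $|\langle\psi,\omega_t(Q)\rangle-r|\le2\rho$ for every $t$ and every pair in list $t$. Let $B$ be the sum of $|r|+2\rho$ over all stored pairs. An episode with initial state $x_0$ proceeds as follows.

1. Choose a feasible $Q$ with $V^Q_0(x_0)>B$ if there is one. Otherwise, choose a feasible $Q$ for which $V^Q_0(x_0)$ is within $\rho$ of its supremum over feasible functions.
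2. Act greedily with respect to $Q$, observing $(\psi_t,r_t)$ in period $t$.
3. For each $t$, add $(\psi_t,r_t)$ to list $t$ unless $\psi_t$ is a combination of the vectors already there with coefficients in $\{-1,0,1\}$.

Let $\tilde Q\in\mathcal Q$ be within $\rho$ of $Q^*$. By the Bellman equation, $|\langle\psi,\omega_t(\tilde Q)\rangle-r|\le2\rho$ on every transition of the system. Hence $\tilde Q$ is always feasible.

*The lists are short.* By step 3, the subset sums of a list of length $n$ are distinct. Each coordinate of such a sum takes at most $n+1$ values, so $2^n\le(n+1)^D$. This is the classical counting argument for distinct subset sums [8], and it implies $n\le\bar n:=2D\log(2D)$. At most $H\bar n$ episodes therefore add a pair.

*The other episodes have small loss.* Suppose an episode adds nothing. Since the actions are greedy,
$$V^Q_0(x_0)=\sum_t\langle\psi_t,\omega_t(Q)\rangle .$$
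Expanding each $\psi_t$ in stored vectors shows that this is at most $B$. So $Q$ was chosen by the second rule of step 1, and
$$V^Q_0(x_0)\ge V^{\tilde Q}_0(x_0)-\rho\ge V^*_0(x_0)-2\rho.$$
On every vector in list $t$, the inner products with $\omega_t(Q)$ and $\omega_t(\tilde Q)$ differ by at most $4\rho$. Hence $\langle\psi_t,\omega_t(Q)\rangle\le r_t+(4\bar n+2)\rho$. Summing over $t$, the loss is at most
$$2\rho+H(4\bar n+2)\rho\le8H\bar n\rho\le\Lambda\rho.$$
**q.e.d.**
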